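# Quantum Perceptron with Small Failure Probability: Margin–Confidence Tradeoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum perceptrons separate $N$ examples of margin $\gamma$ by running many Grover searches, and they reach failure probability $\epsilon$ by repeating each search. The cost of confidence then multiplies the cost of the margin. We ask whether this is necessary, counting worst-case queries to the training set.

We show that $O(\sqrt N\gamma^{-1}\ln^4(1/\gamma)+\sqrt{N\ln(1/\epsilon)})$ queries suffice in every dimension. In dimension at least $\gamma^{-2}$, $\Omega(\min\{N,\sqrt N/\gamma+\sqrt{N\ln(1/\epsilon)}\})$ queries are necessary. Confidence thus costs as much for the whole training as for one search. Hybrid algorithms, which access the data only through Grover searches followed by measurements, cannot achieve this. For sufficiently large $N$, in dimension $N^2+1$, they need $\Omega(\gamma^{-1/3}\sqrt{N\ln(1/\epsilon)})$ queries. The upper bound rests on a general error reduction theorem for adaptive sequences of searches.

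## 1 Introduction

**Table 1.** Queries needed to find a separator with failure probability $\epsilon$.

| Algorithm | Complexity | Conditions |
|---|---|---|
| Online quantum perceptron [2] | $O\big(\frac{\sqrt N}{\gamma^2}\ln\frac1{\epsilon\gamma^2}\big)$ | |
| Hybrid quantum perceptron [1] | $O\big(\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\ln\frac1{\gamma\epsilon}\big)$ | as stated; see Section 3 |
| Maximal loss minimization [4] | $\tilde O(\sqrt N\gamma^{-5/3}+\gamma^{-8/3})$ | $\epsilon=1/3$ |
| Coherent quantum perceptron (Theorem 2) | $O\big(\frac{\sqrt N}{\gamma}\ln^4\frac1\gamma+\sqrt{N\ln\frac1\epsilon}\big)$ | |
| Any quantum algorithm (Theorem 3) | $\Omega\big(\min\{N,\frac{\sqrt N}{\gamma}+\sqrt{N\ln\frac1\epsilon}\}\big)$ | dimension $\ge\gamma^{-2}$ |
| Any hybrid algorithm (Theorem 4) | $\Omega\big(\gamma^{-1/3}\sqrt{N\ln\frac1\epsilon}\big)$ | large $N$, dimension $N^2+1$ |

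The complexity stated by Roget, Di Molfetta and Kadri [1] for their hybrid quantum perceptron has three parameters: the sample size $N$, the margin $\gamma$ and the failure probability $\epsilon$. We ask how far such a bound can be improved when all three vary.

For a single search, failure probability $\epsilon$ costs $\Theta(\sqrt{N\ln(1/\epsilon)})$ queries [5]. A perceptron runs a long sequence of searches, and each may depend on the earlier answers. Any one of them can stall for about $\sqrt{Nk}$ queries with probability $e^{-O(k)}$. If $T$ of them stall in turn, an event of probability $\epsilon$ costs about $\sqrt{NT\ln(1/\epsilon)}$ queries. This suggests that margin and confidence must interact. We prove that they do when every search is measured, and that interference removes the interaction.

Our contributions are the following:

i) we show that an adaptive sequence of searches in one dataset can be run with failure probability $\epsilon$ at an additive cost of $O(\sqrt{N\ln(1/\epsilon)})$ queries;

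ii) we use this to build a perceptron whose margin term is $\sqrt N/\gamma$ up to a power of $\ln(1/\gamma)$;

iii) we show, with standard tools, that both terms are necessary in high dimension;

iv) we construct large, high-dimensional datasets on which every hybrid algorithm pays a factor $\gamma^{-1/3}$ on the confidence term.

Table 1 compares these results with earlier ones.

## 2 Preliminaries

### 2.1 The perceptron problem

Write $z_i=y_ix_i\in\mathbb R^D$ for the signed examples. We assume that $\|z_i\|\le1$ and that some unit vector $u$ satisfies $\langle u,z_i\rangle\ge\gamma$ for all $i$. A *separator* is a vector $w$ with $\langle w,z_i\rangle>0$ for all $i$. Throughout, $N\ge2$, $0<\gamma\le1/2$ and $0<\epsilon\le1/3$ are known.

The examples come from a known finite alphabet. A *query* applies $|i,b\rangle\mapsto|i,b\oplus z_i\rangle$. Complexity means the worst-case number of queries. All other operations are free and exact. Any predicate $P(i,z_i)$ can be evaluated reversibly with two queries.

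### 2.2 Quantum search

We use the following known results. The first three concern a string of $n$ bits.

**(F1)** If at least $t\ge1$ bits are one, $O(\sqrt{n/t})$ queries find one of them with probability at least $1/2$ [6].

**(F2)** With $O(\sqrt n\ln(1/\delta))$ queries, where $\delta\le1/4$, the procedure FIRST returns the first one with probability at least $1-\delta$ [7]. It checks its output, so it returns either a one or nothing.

**(F3)** With $O(\sqrt{nK})$ queries, the procedure FINDALL with cap $K$ lists all ones with certainty if there are at most $K$. Otherwise it reports an overflow with probability at least $1-e^{-K}$ [5, 8]. Reading the listed examples fits in the same bound.

**(F4)** If a unitary procedure accepts with probability $p$, one round of amplitude amplification multiplies the probability of every accepting outcome by $(3-4p)^2$. It uses the procedure twice and its inverse once [6].

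**(F5)** The acceptance probability of a $Q$-query algorithm is a polynomial of degree at most $2Q$ [9]. For $2^{-N}\le\eta\le1/3$, approximating the NOR of $N$ bits within $\eta$ requires degree $\Omega(\sqrt{N\ln(1/\eta)})$ [5].

**(F6)** Consider a relation between some 0-inputs and some 1-inputs of a function, in which every input has at least $m$ neighbors. Let $l_{x,i}$ count the neighbors of $x$ that differ from it at $i$. If $l_{x,i}l_{y,i}\le l$ for all related $x,y$ with $x_i\ne y_i$, then computing the function with error $1/3$ requires $\Omega(m/\sqrt l)$ queries [10].

## 3 Existing quantum perceptron algorithms

### 3.1 Online and hybrid quantum perceptrons

The online quantum perceptron of Wiebe, Kapoor and Svore [2] finds each of its $O(\gamma^{-2})$ updates by a repeated Grover search. The same paper proves an $\Omega(\sqrt N)$ lower bound.

The hybrid quantum perceptron [1] draws Gaussian hyperplanes and tests each by a repeated search. Its analysis assumes that a Gaussian hyperplane separates the data with probability $\Theta(\gamma)$. Sun et al. [3] showed that this assumption fails in higher dimensions, so the bound of [1] is not established in general. They also gave cutting-plane algorithms whose cost depends on $D$. We do not use the assumption.

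### 3.2 Related techniques

The best published dimension-free exponent of the margin that we know of follows from Wang, Zhang and Li [4], who treat general convex losses at constant error. Their lower bound uses a chain of length $\gamma^{-2/3}$ due to Carmon et al. [11]. Our Chain dataset adapts this geometry to examples that can be read in full. Lin and Lin [12] speed up adaptive sequences of searches, also at constant error.

Making a success probability independent of the input and then amplifying it exactly is an idea of Brassard and Høyer [13] and of Mosca and Zalka [14]. Our task is to do this for a long adaptive computation at the cost of one small-error search. One step is a simple Bernoulli factory in the sense of Keane and O'Brien [15]. Lemma 1 follows the sampling argument of Karger, Klein and Tarjan [16]. The progress argument in Lemma 2 is standard for maximum-margin coresets [17].

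## 4 Coherent quantum perceptron: paying for confidence once

### 4.1 Error reduction

A *request* consists of a list of $n$ indices (repetitions allowed), a predicate $P$ and an integer threshold $1\le s\le n$. A position of the list is *marked* if its index $i$ satisfies $P(i,z_i)$. The request is *saturated* if its number $t$ of marked positions is at least $s$. An *answer* is either a marked position with its example, or the symbol $\bot$. An ordinary search is a request with $s=1$.

A *strategy* issues at most $M$ requests, each determined by the earlier answers. Put $\delta=1/(4M)$ and, for each request,
$$m=\lceil (n/s)\ln(1/\delta)\rceil,\qquad f=(1-t/n)^m .$$
The *ideal responder* answers a saturated request with a uniformly random marked position. It answers an unsaturated request with $\bot$ with probability $f$, and otherwise with a uniformly random marked position. In particular, it never answers $\bot$ to a saturated request.

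**Theorem 1.** *Suppose that, for every sequence of answers, a strategy issues at most $M$ requests with $\sum_j\sqrt{n_j/s_j}\le W$ and $\sum_js_j\le L$, where $L\ge M$. Then its transcript with the ideal responder can be sampled within total variation distance $\epsilon$ using*
$$O\Big(W\ln^{3/2}(4M)+\sqrt{N\,(L+\ln(1/\epsilon))}\Big)\ \text{queries}.$$

*Proof.* See Appendix A.1.

For example, $M$ adaptive searches over the dataset can all be answered correctly, except with probability $\epsilon$, using $O(M\sqrt N\ln^{3/2}(4M)+\sqrt{N\ln(1/\epsilon)})$ queries.

The algorithm first computes a draft transcript that is correct with constant probability. Once the draft exists, all its requests are known and can be examined together. We use this examination to reject drafts at computed rates, so that the total acceptance probability is extremely close to $1/4$ on every input. One round of amplitude amplification then makes acceptance almost certain.

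### 4.2 Algorithm

Let $R$ be the least power of two with $R\ge1/\gamma$. We assume $N\ge4R^2$, since otherwise reading all the data costs $O(\sqrt N/\gamma)$.

For a set $C$ of examples already read, let $w(C)$ be the shortest vector with $\langle w,z_i\rangle\ge1$ for all $i\in C$. Then $\|w(C)\|\le1/\gamma$. The *violation* of example $i$ is $\xi_i(w)=1-\langle w,z_i\rangle$.

We use the $J=\log_2R+2$ scales $h\in\{\frac12,1,2,\dots,R\}$. With $\ell=\ln(2J/\epsilon)$, define
$$k_h=\frac{R^2}{h^2},\qquad B_h=\frac{16JR^2}{h},\qquad s_h=\Big\lceil\frac{\ell}{JB_h}\Big\rceil,\qquad n_h=\Big\lceil\frac{Js_hN}{k_h}\Big\rceil .$$
There are $32JR^2$ time steps. For each $h$, they are cut into $B_h$ consecutive *$h$-blocks* of $2h$ steps. The blocks are grouped into *$h$-epochs* of $k_h$ blocks. Index $i$ is *exposed* in an $h$-block if $\xi_i(w_\tau)>h$ at some time $\tau$ in that block.

**Algorithm 1 (perceptron strategy).** Start with $C=\emptyset$. At each time $\tau$, set $w_\tau=w(C)$. Then do the following for every scale $h$.

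1. *Probe, if an $h$-block ends.* Request an index exposed in this block, using a fresh list of $n_h$ independent uniform indices and threshold $s_h$. If an index is returned, add it to $C$. Otherwise call the block *quiet*.
2. *Sweep, if an $h$-epoch ends.* Split $[N]$ into $k_h$ nearly equal parts. In each part, request with threshold 1 an index outside $C$ that has been exposed in at least $k_h$ quiet $h$-blocks. Add it to $C$, and repeat until the answer is $\bot$.

Abort as soon as the sweeps of some scale $h$ have added more than $4B_h$ indices in total. If no abort occurs, return the average $\bar w$ of the $w_\tau$.

The *coherent quantum perceptron* draws all probe lists in advance and applies Theorem 1, with error $\epsilon/2$, to Algorithm 1.

**Theorem 2.** *In every dimension, the coherent quantum perceptron returns a separator of margin at least $\gamma/4$ with probability at least $1-\epsilon$. Its query complexity is*
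$$O\Big(\frac{\sqrt N}{\gamma}\ln^4\frac1\gamma+\sqrt{N\ln\frac1\epsilon}\Big).$$

*Proof.* See Appendix A.2.

## 5 Lower bounds

### 5.1 Arbitrary quantum algorithms

**Theorem 3.** *If $D\ge\gamma^{-2}$, every quantum algorithm that finds a separator with probability at least $1-\epsilon$ on all datasets of margin at least $\gamma$ has query complexity*
$$\Omega\Big(\min\Big\{N,\ \frac{\sqrt N}{\gamma}+\sqrt{N\ln\frac1\epsilon}\Big\}\Big).$$

*Proof.* See Appendix A.3.

### 5.2 Hybrid algorithms

**Definition 1 (hybrid algorithm).** A *call* chooses a nonempty set $U\subseteq[N]$, any predicate $P(i,z_i)$ and an integer $r\ge0$. It applies $r$ Grover iterations to the uniform superposition on $U$, measures an index and reads its example. The two reflections of each iteration may use arbitrary phases. The call costs $d=2r+1$ queries. A *hybrid algorithm* is a classical randomized algorithm that accesses the data only through adaptively chosen calls.

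The online and hybrid quantum perceptrons are both of this kind. So are their variants with exact or fixed-point search.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $\gamma$ and $\epsilon$, all $N\ge N_0(\gamma,\epsilon)$ and $D=N^2+1$, every hybrid algorithm that finds a separator with probability at least $1-\epsilon$ on all datasets of margin at least $\gamma$ has query complexity at least*
$$c\,\gamma^{-1/3}\sqrt{N\ln(1/\epsilon)} .$$

*Proof.* See Appendix A.4.

The proof uses the following random dataset.

**Definition 2 (Chain dataset).** Fix integers $T\ge2$ and $k\ge1$. Let $e_0,\dots,e_{N^2}$ be the standard basis and $V=\{\pm e_1,\dots,\pm e_{N^2}\}$. The *edge* from $u\in V$ to $u'\in V$ is the example
$$z(u,u')=(u'-u+e_0/T)/3 .$$
Draw independently:

- decoys $Y_1,\dots,Y_N$, each an edge with independent uniform endpoints;
- uniform vertices $v_0,\dots,v_T\in V$;
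- sets $X_1,\dots,X_T\subseteq[N]$, each with a uniform size in $\{1,\dots,k^2\}$ and uniform given its size.

Let $Z^0$ be $Y$ with its first example replaced by $(v_0-e_0)/3$. Obtain $Z^j$ from $Z^{j-1}$ by writing $z(v_{j-1},v_j)$ at every index of $X_j$. The Chain dataset is $Z^T$.

Each edge of the chain looks like a decoy until its predecessor has been found. Its unknown multiplicity prevents the use of a single exact search.

## 6 Discussion

When $\gamma^{-2}\ln^8(1/\gamma)\le\ln(1/\epsilon)\le N$, Theorems 2 and 3 match up to a constant. In this range, and for large $N$, Theorem 4 shows that hybrid algorithms lose a factor $\Omega(\gamma^{-1/3})$.

Our results count queries only. The coherent perceptron keeps its whole history in superposition, and we make no claim about its gate count or its tolerance to noise. We do not know whether the factor $\ln^4(1/\gamma)$ can be removed uniformly in $\epsilon$. We also leave open whether Theorem 4 is tight, and whether it holds when $N$ is only polynomial in $1/\gamma$ and $\ln(1/\epsilon)$.

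## 7 Conclusion

In high dimension, the query complexity of perceptron training is $\min\{N,\sqrt N/\gamma+\sqrt{N\ln(1/\epsilon)}\}$, up to constants and a power of $\ln(1/\gamma)$ on the margin term. Algorithms that measure after every Grover search cannot attain this additive form.

## A Proofs

### A.1 Proof of Theorem 1

We first show that requests known in advance can be examined together.

**Lemma 1.** *Given requests whose thresholds sum to at most an integer $K$, one can decide which are saturated, and find $s_j$ marked positions for each saturated request $j$. This takes $O(\sqrt{NK})$ queries and fails with probability at most $2e^{-K}$.*

*Proof.* Pad $N$ to a power of two, $N=2^a$, with indices that occur in no list. Let $I_0=[N]$. For $r<a$, form $I_{r+1}$ by pairing the elements of $I_r$ and keeping a random member of each pair. Put $I_{a+1}=\emptyset$.

Say that a set $I$ saturates a request if at least $s$ of its marked positions carry indices in $I$. Let $A_r$ be the set of $i\in I_r$ that occur at a marked position of some request not saturated by $I_{r+1}$.

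Process $r=a,\dots,0$. Once we know which requests $I_{r+1}$ saturates, membership in $A_r$ is a predicate of $(i,z_i)$. List and read $A_r$ using FINDALL on $I_r$ with cap $16(K+r)$. This tells us which requests $I_r$ saturates and supplies the required positions. The total cost is $\sum_rO(\sqrt{N2^{-r}(K+r)})=O(\sqrt{NK})$.

The procedure can fail only if some $|A_r|$ exceeds its cap. Reveal the choices defining $I_{r+1}$ one pair at a time. Call an index *useful* at its turn if it occurs at a marked position of a request not saturated by the indices kept so far. Then:

- every element of $A_r$ is useful at its turn;
- a pair containing a useful index keeps one with probability at least $1/2$;
- at most $K$ useful indices are kept in total.

Hence
$$\mathbb P\big(|A_r|>16(K+r)\big)\le\mathbb P\big(\mathrm{Bin}(8(K+r),\tfrac12)\le K\big)\le e^{-K-r}$$
by Hoeffding's inequality. Summing over $r$ finishes the proof. ∎

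*Proof of Theorem 1.* Let $K=\lceil c_0(L+\ln(1/\epsilon))\rceil$ for a large constant $c_0$. Consider the following procedure $\mathcal B$.

1. *Draft.* Run the strategy. For request $j$, draw a stream of $m_j$ independent uniform positions of its list. Cut the stream into the windows $[2^r,2^{r+1})$. Run FIRST with error $\delta$ on successive windows until one returns a marked entry, and answer with that entry. If none does, answer $\bot$.

2. *Correct the searches.* Apply FINDALL with cap $K$ to the indices in $[N]$ that occur at a marked entry of any window searched in Step 1. Reject on overflow. Otherwise all marks in these windows are now known. Reject unless every answer is the first marked entry of its stream, or is $\bot$ for a stream without marks. Compute the probability $\pi_j\ge1-\delta$ that Step 1 gives this answer on stream $j$; it depends only on the known marks. Continue with probability $(1-\delta)^M/\prod_j\pi_j$, and reject otherwise.

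3. *Audit.* Apply Lemma 1 to the requests of the draft. Reject if a saturated request was answered $\bot$.

4. *Correct the streams.* For each saturated request $j$, put $\delta_j=(1-s_j/n_j)^{m_j}\le\delta$. Draw $g_j\ge0$ with $\mathbb P(g_j=g)=(1-\delta_j)\delta_j^g$. Then draw $g_jm_j$ independent uniform positions from the $n_j-s_j$ positions not supplied by Step 3. Using (F3) once, with cap $K$, reject if any position drawn for any $j$ is marked.

5. *Normalize.* Accept with probability $\big[4(1-\delta)^M\prod_{j\text{ saturated}}(1-\delta_j)\big]^{-1}$. This number is at most $4/9$.

Step 1 costs $\sum_jO(\sqrt{m_j}\ln(1/\delta))=O(W\ln^{3/2}(4M))$. The other steps cost $O(\sqrt{NK})$.

**The acceptance law.** First consider the version $\mathcal B^*$ in which Step 2 has no cap and the subroutines of Steps 2–4 never err. Let $\mathsf{Plain}$ be the law of the run in which every request receives the first marked entry of its stream. Under $\mathsf{Plain}$, answer $j$ is $\bot$ with probability $f_j$, and is otherwise a uniform marked position.

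The factors $\pi_j$ cancel in Step 2. So a transcript $\omega$ is drafted and passes that step with probability $(1-\delta)^M\,\mathsf{Plain}(\omega)$.

A saturated request passes Step 4 with probability
$$\sum_{g\ge0}(1-\delta_j)\,\delta_j^g\Big(\frac{n_j-t_j}{n_j-s_j}\Big)^{gm_j}=\frac{1-\delta_j}{1-f_j}.$$
If $s_j=n_j$, then $\delta_j=f_j=0$ and $g_j=0$, so the right-hand side is still correct.

Therefore $\mathcal B^*$ accepts with transcript $\omega$ with probability
$$\frac14\,\mathsf{Plain}(\omega)\prod_{j\text{ saturated}}\frac{\mathbf 1\{\text{answer }j\ne\bot\}}{1-f_j}=\frac14\,\mathsf{Ideal}(\omega),$$
where $\mathsf{Ideal}$ is the transcript law of the ideal responder.

**The effect of the cap.** The outputs of $\mathcal B$ and $\mathcal B^*$ can differ in two cases only. Either a subroutine of Steps 2–4 errs, which has probability $O(e^{-K})$. Or all drafted answers agree with $\mathsf{Plain}$ on their streams, and the searched windows contain more than $K$ marked entries. Since $\pi_j\le1$, it suffices to bound the second event under $\mathsf{Plain}$.

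Condition on the history before a request, and let $\rho=t/n$. If $\rho=0$ there are no marks. Otherwise extend the stream indefinitely, so that its first marked entry $G$ is geometric with parameter $\rho$. The searched windows end before entry $2G$. Their number $F$ of marked entries is thus dominated by $1+\mathrm{Bin}(G,\rho)$, and
$$\mathbb E\,(3/2)^F\le\frac32\,\mathbb E\,(1+\rho/2)^G=\frac32\cdot\frac{2+\rho}{1+\rho}\le3 .$$
Multiplying these conditional bounds and applying Markov's inequality, the second event has probability at most $3^M(2/3)^K$.

**Amplification.** Let $\mu(\omega)$ be the probability that $\mathcal B$ accepts with transcript $\omega$. We have shown
$$\|\mu-\mathsf{Ideal}/4\|_1\le\eta,\qquad \eta=O\big(e^{-K}+3^M(2/3)^K\big).$$
Make $\mathcal B$ unitary by deferring its measurements and purifying its coins. Step 4 uses only the *set* of drawn positions, so finite registers suffice.

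The acceptance probability $p$ satisfies $|p-1/4|\le\eta$, hence $(3-4p)^2=4+O(\eta)$. By (F4), one round of amplification gives accepting outcomes whose measure is within $O(\eta)$ of $\mathsf{Ideal}$. The rejecting outcomes then have total probability $O(\eta)$. Since $M\le L$, the total error is at most $\epsilon$ for large $c_0$. ∎

### A.2 Proof of Theorem 2

Both lemmas concern Algorithm 1 run with the ideal responder.

**Lemma 2.** *If the run does not abort, then $\langle\bar w,z_i\rangle\ge5/16$ for every $i$.*

*Proof.* If $C\subseteq C'$, then $w(C')$ is feasible for the program defining $w(C)$. The optimality of $w(C)$ gives
$$\|w(C')\|^2\ge\|w(C)\|^2+\|w(C')-w(C)\|^2 .$$
Suppose an $h$-block is not quiet. Its probe adds an example with violation greater than $h$ at some $w_\tau$ of the block. The new vector $w(C)$ is therefore at distance greater than $h$ from $w_\tau$. So $\|w(C)\|^2$ grows by at least $h^2$ between the start of the block and the end of its probe. At most $R^2/h^2=k_h$ of the $h$-blocks are therefore not quiet.

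An index exposed in $k_h$ quiet $h$-blocks belongs to $C$ by the end of the current epoch, because sweeps have threshold 1. It is never exposed afterwards. So it is exposed in at most $2k_h$ quiet $h$-blocks, and in at most $3k_h$ of all $h$-blocks. The fraction of times with $\xi_i(w_\tau)>h$ is thus at most $3k_h/B_h=3/(16Jh)$.

Every violation is at most $2R$, so $\xi\le\frac12+\sum_hh\,\mathbf 1\{\xi>h\}$. Averaging over time gives $\xi_i(\bar w)\le\frac12+\frac3{16}$. ∎

**Lemma 3.** *The run aborts with probability at most $\epsilon/2$.*

*Proof.* Fix $h$, and let $N_I$ be the number of indices exposed in the $h$-block $I$. The probe list of $I$ is independent of the earlier run. Given that run, its number of marked positions is $t\sim\mathrm{Bin}(n_h,N_I/N)$. The block can be quiet only if $t<s_h$, so
$$\mathbb P(I\text{ quiet}\mid\text{past})\le e^{s_h}\,\mathbb E\,e^{-t}\le\exp\Big(s_h-\frac{n_hN_I}{2N}\Big).$$
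It follows that
$$\mathbb E\Big[\exp\Big(\mathbf 1\{I\text{ quiet}\}\frac{n_hN_I}{2N}\Big)\,\Big|\,\text{past}\Big]\le1+e^{s_h}\le e^{2s_h}.$$
Multiply over the at most $B_h$ probes and apply Markov's inequality. Except with probability $e^{-\ell}$,
$$\frac{n_h}{2N}\sum_{I\text{ quiet}}N_I\le2s_hB_h+\ell\le2Js_hB_h .$$
Then $\sum_{I\text{ quiet}}N_I\le4k_hB_h$. Each index added by an $h$-sweep contributes at least $k_h$ to this sum, so at most $4B_h$ are added. A union bound over the scales gives $Je^{-\ell}=\epsilon/2$. ∎

*Proof of Theorem 2.* Correctness follows from Theorem 1, Lemmas 2 and 3, and $\|\bar w\|\le1/\gamma$.

For any sequence of answers, scale $h$ issues at most $B_h$ probes. Its sweeps receive at most $B_h$ answers $\bot$, and at most $4B_h+1$ other answers. Each of these requests has $n/s\le2JN/k_h$. Since $B_h\sqrt{N/k_h}=16JR\sqrt N$, we may take
$$M=O(JR^2),\qquad W=O(J^{5/2}R\sqrt N),\qquad L=M+\sum_hB_hs_h=O(JR^2)+\ell .$$
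Theorem 1 gives $O(J^4R\sqrt N+\sqrt{N\ln(1/\epsilon)})$ queries. ∎

### A.3 Proof of Theorem 3

It suffices to prove each term separately, capped at $N$.

**Margin term.** Let $k=\min\{\lfloor\gamma^{-2}\rfloor-1,\lfloor N/2\rfloor\}$ and $n=\lfloor N/k\rfloor$. Take $k$ disjoint blocks of $n$ indices. Block $j$ contains one special example $\pm e_j$. All other examples equal $e_0$. The margin is $1/\sqrt{k+1}\ge\gamma$, and a separator reveals the product of the $k$ signs.

Relate two inputs if one is obtained from the other by moving a special example within its block and flipping its sign. Then (F6) applies with $m=k(n-1)$ and $l=n-1$. It gives $\Omega(k\sqrt{n-1})=\Omega(\min\{N,\sqrt N/\gamma\})$.

**Confidence term.** We may assume $\epsilon\le1/6$, since otherwise the margin term suffices. Given $x\in\{0,1\}^N$, draw a uniform sign $\sigma$. Set $z_i=\sigma e_1$ if $x_i=1$, and $z_i=e_0$ otherwise. The margin is at least $1/\sqrt2$.

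Let $p(x)$ be the probability that the output satisfies $\sigma\langle w,e_1\rangle\le0$. Then $p(0)\ge1/2$, while $p(x)\le\epsilon$ for $x\ne0$. So $p/p(0)$ approximates NOR within $2\epsilon$. By (F5), the complexity is $\Omega(\min\{N,\sqrt{N\ln(1/\epsilon)}\})$. ∎

### A.4 Proof of Theorem 4

The first lemma says that a search can stall. We identify sets with their indicator vectors.

**Lemma 4.** *There are constants $c_1,k_0>0$ such that the following holds for $k\ge k_0$ and $N\ge k^2$. Let $p:\{0,1\}^N\to[0,1]$ have degree at most $2c_1\sqrt{Nk}$, with $p(\emptyset)\ge1/2$. If $X$ is distributed as the sets in Definition 2, then $\mathbb E\,p(X)\ge e^{-2k}$.*

*Proof.* Suppose not, and let $\bar p$ be the average of $p$ over all permutations of the indices. Then $\bar p(X)\le k^2e^{-2k}\le e^{-k}$ whenever $1\le|X|\le k^2$.

Let $g(X)$ be the probability that $2k$ checked runs of (F1) with $t=k^2$ all find nothing. It has degree $O(\sqrt N)$, equals 1 at $\emptyset$, and is at most $e^{-k}$ when $|X|\ge k^2$.

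So $\bar pg/\bar p(\emptyset)$ approximates NOR within $2e^{-k}$ and has degree at most $2c_1\sqrt{Nk}+O(\sqrt N)$. This contradicts (F5) for small $c_1$ and large $k_0$. ∎

The second lemma bounds the effect of one mark on a call.

**Lemma 5.** *Consider a call of cost $d$ on $n$ indices, $b$ of which are marked. Marking one more index changes the law of the returned index by $O\big(d/\sqrt{n\min\{b+1,n-b\}}\big)$ in total variation.*

*Proof.* The state has one common amplitude on marked indices and one on unmarked indices. After $r$ iterations, both are polynomials of degree at most $r$ in the marked fraction $a$. The call therefore returns a marked index with probability $\phi(a)$, where $\phi$ has degree at most $d$, $\phi(0)=0$ and $\phi(1)=1$.

The underlying two-dimensional evolution is unitary for every real $a\in[0,1]$, so $0\le\phi\le1$ on this interval. Bernstein's inequality gives
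$$|\phi'(a)|\le\frac d{\sqrt{a(1-a)}}\le\frac d{\sqrt a}+\frac d{\sqrt{1-a}} .$$
Compare the probabilities of the old marked indices, the newly marked index and the remaining indices. The total variation distance is at most
$$\Big|\phi\Big(\frac{b+1}n\Big)-\phi\Big(\frac bn\Big)\Big|+\frac{\phi((b+1)/n)}{b+1}+\frac{1-\phi(b/n)}{n-b}.$$
Integrating the bound on $\phi'$ bounds each term as claimed. ∎

*Proof of Theorem 4.* Put
$$T=\lfloor(9\gamma)^{-2/3}\rfloor .$$
If $T<2$, then $\gamma$ is bounded below and Theorem 3 gives the claim. Otherwise put
$$k=\Big\lfloor\frac{\ln(1/\epsilon)}{2T}\Big\rfloor,\qquad q=c_1\sqrt{Nk}.$$
If $k<\max\{k_0,1\}$, then $\gamma^{-1/3}\sqrt{\ln(1/\epsilon)}=O(1/\gamma)$, and Theorem 3 again suffices.

In the remaining case, we show that an algorithm of cost $Q<(T-1)q$ fails with probability greater than $\epsilon$. This proves the theorem, because $(T-1)q=\Omega(\sqrt{NT\ln(1/\epsilon)})$.

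From now on, asymptotic notation refers to $N\to\infty$ with $\gamma,\epsilon$ fixed. In particular $Q=O(\sqrt N)$. We fix the classical coins of the algorithm; all estimates are uniform in them.

**Step 1: geometry.** With probability $1-o(1)$, the sets $\{1\},X_1,\dots,X_T$ are disjoint, and the $v_j$ lie on distinct axes used by no decoy. Call such a dataset *regular*.

In a regular dataset, the vector $Te_0+(T+1)\sum_{j=0}^Tv_j$ has inner product at least $1/3$ with every example. Its norm is at most $3T^{3/2}$. So the margin is at least $1/(9T^{3/2})\ge\gamma$.

The first example and the $T$ edges of the chain sum to $v_T/3$. Every separator therefore satisfies $\langle w,v_T\rangle>0$.

**Step 2: a delayed run.** Run the algorithm in phases $j=1,\dots,T-1$, answering the calls of phase $j$ from $Z^j$. A phase ends with the call that brings its cost to at least $q$, or when the algorithm stops. Since $Q<(T-1)q$, the algorithm has stopped by the end of phase $T-1$. The run up to the end of phase $j$ is independent of $(v_i,X_i)_{i>j}$.

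For a call with set $U$ of size $n$, predicate $P$ and cost $d$, let $b$ be the number of indices of $U$ marked in the decoy dataset $Y$. Put $\beta=\min\{b,n-b\}$. For $v\in V$ and uniform $u'\in V$, define
$$\kappa(v)=\sum_{i\in U}\mathbb P_{u'}\big(P(i,z(v,u'))\ne P(i,Y_i)\big),\qquad 
\Lambda_j(v)=\sum_{\text{calls of phase }j}\frac{d\,\kappa(v)}{N\sqrt{n(1+\beta)}} .$$
Thus $\Lambda_j(v)$ measures how sensitive phase $j$ is to inserting an edge that leaves $v$. Write $\bar\kappa$ and $\bar\Lambda_j$ for the averages over $v$. Let $G_j$ be the event $\Lambda_j(v_j)\le2\bar\Lambda_j$.

**Step 3: every phase can stall.** Condition on $Y$, on the vertices and sets with index below $j$, and on the earlier phases. Let $p(X)$ be the probability of $G_j$ when $X_j$ is replaced by an arbitrary set $X$.

The event $G_j$ depends on which calls are *chosen* in phase $j$. All of them, including the last, are chosen after fewer than $q$ queries of that phase. For fixed $v_j$, the entries of the oracle of $Z^j$ are affine in the indicator of $X$. So $p$ has degree at most $2q$.

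If $X=\emptyset$, the calls are independent of $v_j$, and Markov's inequality gives $p(\emptyset)\ge1/2$. By Lemma 4, the conditional probability of $G_j$ is at least $e^{-2k}$.

Finally, $v_T$ is symmetric and independent of the delayed run and of the events $G_j$. The output $w$ of the delayed run therefore satisfies
$$\mathbb P\big(G_1,\dots,G_{T-1}\text{ and }\langle w,v_T\rangle\le0\big)\ge\tfrac12e^{-2k(T-1)}\ge2\epsilon. \tag{1}$$

**Step 4: average sensitivity is small.** Fix a call, and let $p_i$ be the probability that a random decoy at index $i$ is marked. Then $\bar\kappa\le b+\sum_{i\in U}p_i$.

The decoys are independent, so $\mathbb E\,e^{-b}\le\exp(-\frac12\sum_ip_i)$. Except with probability $\exp(-N^{2/3})$, we thus have $\sum_ip_i\le2b+2N^{2/3}$. Applying the same argument to the negated predicate yields
$$\bar\kappa\le3\beta+2N^{2/3}. \tag{2}$$

A call is determined by at most $Q$ earlier outcomes, each with $N^{O(1)}$ possible values. So the algorithm has only $\exp(O(\sqrt N\ln N))$ possible calls. With probability $1-o(1)$, (2) holds for all of them. Call such a $Y$ *typical*.

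Since $\bar\kappa\le n$, for typical $Y$ we get
$$\frac{\bar\kappa}{\sqrt{n(1+\beta)}}\le\sqrt{\frac{\bar\kappa}{1+\beta}}\le3N^{1/3}.$$
Hence, for all $j$,
$$\bar\Lambda_j\le\lambda:=3QN^{-2/3}=o(1).$$

**Step 5: comparison with the real run.** Couple the delayed run with the real run on $Z^T$. While their outcomes agree, they make the same call, and we couple the returned indices maximally.

Say that a call of phase $j$ is *safe* if the partial sum of $\Lambda_j(v_j)$, up to and including this call, is at most $2\lambda$. Safety is determined before the outcome of the call and does not involve $(v_i,X_i)_{i>j}$. If $Y$ is typical and the event in (1) holds, all calls are safe.

It remains to bound the probability that the dataset is regular, $Y$ is typical, and the runs first diverge at a safe call. A call of phase $j$ can cause divergence in two ways.

First, the delayed run may return an index in $X_{j+1}\cup\dots\cup X_T$. These sets are independent of the delayed run so far. Over all calls, this has probability at most $QTk^2/N=o(1)$.

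Second, the two returned indices may differ. In a regular dataset, this requires that a later edge of the chain change the mark of a decoy in $U$. The edge $j+1$ leaves $v_j$, and each subsequent edge is uniform. Given $Z^j$, $Y$, $v_j$ and the delayed run so far, such a change has probability at most
$$\frac{k^2}{N}\big(\kappa(v_j)+T\bar\kappa\big).$$
Both datasets differ from $Y$ in at most $1+Tk^2=O(1)$ places. Applying Lemma 5 to one mark at a time, the two index laws are within $O(d/\sqrt{n(1+\beta)})$.

Multiply these two bounds and sum over the safe calls. In each phase, the terms involving $\kappa(v_j)$ total $O(\lambda)$ by safety. The terms involving $\bar\kappa$ total $O(\lambda)$ by Step 4. So the second kind of divergence also has probability $o(1)$.

By (1), with probability at least $2\epsilon-o(1)$ the dataset is regular and the real run outputs $w$ with $\langle w,v_T\rangle\le0$. By Step 1, the dataset then has margin at least $\gamma$ and $w$ is not a separator. Averaging over the coins, for large $N$ the algorithm fails with probability greater than $\epsilon$ on some dataset of margin at least $\gamma$. ∎
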